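# Exact Local Minimax Risk of Symmetric Estimators of a Distribution Function with Unknown Center

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a distribution on $\mathbb R^\ell$ be invariant, about an unknown center, under a group of sign changes or under all permutations of the coordinates. We find the exact asymptotic minimax risk among estimators that themselves have this symmetry. The risk is maximized over slowly shrinking Kolmogorov neighborhoods of a symmetric prior guess with finite Fisher information. The loss is squared error with a positive invariant weight density, averaged over the orientations of orthants that the group produces.

The minimax constant is given by a normal decision problem on a lattice and strictly exceeds the information bound. Dalal's estimator attains it at a suitably estimated center. On the line, with a logistic prior guess and weight, every symmetric estimator has larger limiting maximum risk than Ferguson's estimator, which ignores the symmetry.

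*AMS subject classification:* Primary 62G05; Secondary 62G35, 62C20.

*Key words and phrases:* symmetric distribution; unknown center; Ferguson's estimator; rounded data.

## 1. Introduction and Summary

Ferguson's (1973) Bayes estimator of a distribution function (df) makes no use of symmetry. Dalal's (1979) estimator averages it over a finite group, and so has the symmetry that the unknown df is known to have. Hannum and Hollander (1981) regarded this property as desirable and measured the resulting savings in risk, on the line and with a known center. We determine how much of the savings any symmetric estimator can keep when the center is unknown. Sometimes the savings become a loss.

Schuster (1975) and Hinkley (1976) studied the empirical df symmetrized about an estimated center. Lo (1985), working with Hellinger neighborhoods, obtained asymptotic minimax bounds and estimators attaining them. In this regular theory, $n$ times the risk has limit $U$ if symmetry is ignored, $V$ if the center is known, and $V+T$ if the center is efficiently estimated. Since $V+T\le U$, symmetrizing never hurts. Recent bounds on the gain from invariance, such as those of Tahmasebi and Jegelka (2023), take the group action as known.

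Our contributions concern Kolmogorov neighborhoods, which also contain the laws of rounded observations. They hold under the assumptions of Section 2.

In Section 3 we estimate the center so that Dalal's estimator has limiting maximum risk at most $V+\rho$. Here $\rho$ is the worst-case cost of estimating a normal mean when both the mean and the estimate must lie in a lattice. The main step shows that the centers compatible with the data lie near a closed group of a special form, determined one coordinate at a time.

In Section 4 we prove that no symmetric estimator does better. Always $T<\rho\le 2T$, and on the line $\rho=\kappa T$ with $\kappa\approx1.332$. When the weight equals the prior guess, Ferguson's estimator has constant $1/6$. The best symmetric estimator has constant $0.175$ at the logistic law and $0.177$ at the hyperbolic secant law. Over all prior guesses and weights on the line, the ratio of its risk to Ferguson's has supremum exactly $\kappa$.

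Section 2 contains definitions and the lattice problem. Its one-dimensional case is due to Hammersley (1950), and Khan (1973) showed that Hammersley's rounded estimator is not minimax among real-valued rules. Screening candidate centers by tests of symmetry, as we do in Section 3, is also an established idea; see Schuster and Narvarte (1973) and Compton and Valiant (2025).

## 2. Symmetry about an Unknown Center and a Lattice Problem

Throughout, $G$ is one of the following:

- **(A)** a nontrivial group of sign changes of the coordinates of $\mathbb R^\ell$;
- **(B)** the group of all permutations of $\ell\ge2$ coordinates.

Case (A) includes central symmetry. Case (B) describes exchangeability up to unknown shifts. Write $\operatorname{avg}_g$ for the average over $G$, and let $E=\{c:\operatorname{avg}_g gc=0\}$.

**DEFINITION 2.1.** A probability measure is *symmetric* with center $c\in E$ if it is invariant under $x\mapsto c+g(x-c)$ for all $g\in G$. An estimator, possibly randomized, is *symmetric* if its values are symmetric probability measures. Their centers may depend on the data.

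A probability measure has no nonzero period, and $c=\operatorname{avg}_g(1-g)c$. Hence the center is unique. Likewise, if symmetric laws converge weakly to a law with center $0$, their centers $c_n$ tend to $0$: tightness bounds $(1-g)c_n$, and any limit point is a period of the limit law.

Let $\Sigma=\{g(1,\dots,1):g\in G\}$. We identify a measure $P$ with the function
$$P(s,x)=P(O_{s,x}),\qquad O_{s,x}=\{y:s_i(y_i-x_i)\le0\text{ for all }i\},$$
on $\Sigma\times\mathbb R^\ell$. The loss is $\|\hat P-P\|^2$, where
$$\|v\|^2=|\Sigma|^{-1}\sum_s\int v(s,x)^2\,dW(x).$$
For $\ell=1$, and in case (B), this is the Hannum–Hollander loss $\int(\hat F-F)^2dW$. Otherwise it is that loss averaged over the orientations in $\Sigma$.

**Assumptions.** The weight $W$ and the prior guess $P_0$ are symmetric probability measures with center $0$. The density $w$ of $W$ is positive. The density $f_0$ of $P_0$ has finite Fisher information, that is, $\sqrt{f_0}$ has a square integrable weak gradient. The parameter space is
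$$\mathcal P_n=\{P\text{ symmetric}:\|P-P_0\|_\infty\le\eta_n\},\qquad \eta_n\to0,\quad\sqrt n\,\eta_n\to\infty .$$

From now on centers and shifts are measured in units of $n^{-1/2}$, so "center $m$" means the point $m/\sqrt n$. Put
$$\tau_av(s,x)=v(s,x-a/\sqrt n),\qquad gv(s,x)=v(g^{-1}s,g^{-1}x),$$
$$g_m=\tau_{(1-g)m}\,g,\qquad \Pi_m=\operatorname{avg}_g g_m .$$
Thus $\Pi_m$ symmetrizes about $m$, and $\Pi=\Pi_0$ is an orthogonal projection for $\|\cdot\|$.

Let $\mathbb F_n$ be the empirical measure. For a Dirichlet parameter $\alpha=\alpha_0P_0$ with $\alpha_0$ fixed, put $p_n=\alpha_0/(\alpha_0+n)$. Ferguson's estimator and Dalal's estimator at center $m$ are
$$p_nP_0+(1-p_n)\mathbb F_n\quad\text{and}\quad p_n\tau_mP_0+(1-p_n)\Pi_m\mathbb F_n .$$
They differ by $O(1/n)$ from $\mathbb F_n$ and $\Pi_m\mathbb F_n$, which we use in the proofs.

Let $\mathcal C$ be the space of bounded uniformly continuous functions on $\Sigma\times\mathbb R^\ell$, with the supremum norm. Define
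$$D_a(s,x)=-\int_{O_{s,x}}a\cdot\nabla f_0,\qquad J(a)=\|D_a\|^2 .$$
Since $\nabla f_0$ is integrable, $D_a\in\mathcal C$. Moreover $\sqrt n(\tau_aP_0-P_0)=D_a+o(|a|)$ uniformly in $(s,x)$ as $a/\sqrt n\to0$. The form $J$ is positive definite. Also $gD_a=D_{ga}$, so $\Pi D_a=0$ for $a\in E$.

Let $I$ be the Fisher information for shifts in $E$. With $X\sim P_0$, $\mathbb F_1$ the unit mass at $X$, and $Z\sim N(0,I^{-1})$ on $E$, set
$$U=\mathbb E\|\mathbb F_1-P_0\|^2,\qquad V=\mathbb E\|\Pi\mathbb F_1-P_0\|^2,\qquad T=\mathbb EJ(Z).$$

**DEFINITION 2.2.** Let $\delta\in[0,\infty]^\ell$, with equal entries in case (B). Interpret $0\mathbb Z$ as $\mathbb R$ and $\infty\mathbb Z$ as $\{0\}$, and put
$$\Gamma_\delta=\prod_i\delta_i\mathbb Z,\qquad \Lambda_\delta=\{\lambda\in E:(1-g)\lambda\in\Gamma_\delta\text{ for all }g\}.$$
Define
$$\rho_\delta=\inf_d\sup_{\lambda\in\Lambda_\delta}\mathbb EJ\big(d(\lambda+Z)-\lambda\big),\qquad \rho=\sup_\delta\rho_\delta,$$
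where $d$ ranges over randomized rules with values in $\Lambda_\delta$.

In case (A), $\Lambda_\delta$ is the product of the groups $\frac12\delta_i\mathbb Z$ over the coordinates that $G$ changes. In case (B), it is the orthogonal projection of $\Gamma_\delta$ on $E$.

We use three standard results. See van der Vaart and Wellner (1996, Sections 2.8 and 2.14) for the first and Le Cam (1986) for the others.

- **(S1)** Along any sequence $P_n\in\mathcal P_n$, the empirical process converges weakly in supremum norm to a tight Gaussian element of $\mathcal C$. The fourth moments of its supremum are uniformly bounded.
- **(S2)** (Minimax and Hunt–Stein theorems.) The number $\rho_\delta$ is the supremum of the Bayes risks of finitely supported priors on $\Lambda_\delta$. It is also the risk of the best equivariant rule. That rule takes a $J$-nearest point of $\Lambda_\delta$ to the posterior mean $\bar\lambda(y)$ under Haar measure on $\Lambda_\delta$.
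- **(S3)** In a model differentiable in quadratic mean, the Bayes risk for a bounded loss and a finitely supported prior on local parameters converges to that of the limiting normal shift experiment.

For a standard normal $N$, let $[N]_\Delta$ be the nearest multiple of $\Delta$, and put
$$\kappa=\sup_{\Delta>0}\mathbb E[N]_\Delta^2=\sup_{\Delta>0}\,2\Delta^2\sum_{j\ge1}(2j-1)\Pr\{N>(j-\tfrac12)\Delta\}.$$
The first term at $\Delta=2.4$ shows that $\kappa>1.32$. Numerically $\kappa\approx1.332$, attained near $\Delta=2.33$.

**LEMMA 2.3.** *We have $T<\rho\le2T$ and $V+T\le U$. If $\dim E=1$, or if $G$ consists of all sign changes, then $\rho=\kappa T$.*

**PROOF.** Under any prior, a draw from the posterior has twice the Bayes risk of the posterior mean. The latter risk is at most $T$, so $\rho\le 2T$ by (S2).

Conditioning on $Z$ modulo $\Lambda_\delta$ in (S2) gives
$$\rho_\delta=\mathbb EJ(\bar\lambda(Z))+\mathbb E\min_{b\in\Lambda_\delta}J(b-\bar\lambda(Z)).$$
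Take $\delta=(t,\dots,t)$ with $t$ small. If $p$ is the density of $Z$, then
$$\bar\lambda(y)-y=I^{-1}\nabla\log\sum_{\lambda}p(y-\lambda),$$
which is uniformly $O(e^{-c/t^2})$ by Poisson summation. The mean squared distance from $Z$ to $\Lambda_\delta$ is at least $c't^2$. Hence $\rho_\delta>T$. This is the effect behind Sheppard's correction.

The indicator of an orthant splits orthogonally in $L^2(P_0)$ into its group average and a remainder. The scores for shifts in $E$ are orthogonal to invariant functions. Bessel's inequality for the remainder, integrated over orthants, gives $T\le U-V$.

If $\dim E=1$ and $\Lambda_\delta$ is a lattice, then $\bar\lambda$ is increasing and fixes the midpoints between lattice points. The best rule therefore rounds the observation, which gives $\rho=\kappa T$. For the group of all sign changes, $I$ and $J$ are diagonal, and the problem is a product of one-dimensional problems. ∎

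## 3. Estimation of a Symmetric Distribution Function

For $P\in\mathcal P_n$ with center $\mu$, put $\theta_a=\sqrt n(\tau_aP-P)$. Then
$$\sqrt n(g_mP-P)=\theta_{(1-g)(m-\mu)}.\tag{3.1}$$
For every bounded box $R$ we have
$$\theta_{a+b}=\theta_a+\tau_a\theta_b,\qquad \int_R|\theta_a(s,x)|\,dx\le C_R|a|,\tag{3.2}$$
the inequality by Fubini's theorem.

Let $e_i$ be the coordinate vectors and $c_i(t)=\|\theta_{te_i}\|_\infty$. This is $\sqrt n$ times the supremum of the $i$th marginal probabilities of open intervals of length $|t|/\sqrt n$. It is nondecreasing and subadditive in $|t|$, and
$$\max_ic_i(a_i)\le\|\theta_a\|_\infty\le\sum_ic_i(a_i),\qquad c_i(t)\ge C^{-1}\min(|t|,\sqrt n).\tag{3.3}$$
The first inequality follows by passing to a marginal, and the last, for large $n$, from tightness.

Call $\delta$ *rational* if its finite entries are rational.

**LEMMA 3.1.** *Let $P_n\in\mathcal P_n$ have center $\mu_n$, and let $M_n\subset E$ be nonempty and uniformly bounded. Suppose the functions $\theta_{(1-g)m}$, for $m\in M_n$ and $g\in G$, lie within uniform distance $o(1)$ of a fixed compact subset of $\mathcal C$. Then along a subsequence there are rational $\delta_n$ such that*
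$$\sup_{m\in M_n}\operatorname{dist}(m,\Lambda_{\delta_n})\to0$$
*and, for every $K$,*
$$\sup_{m\in M_n,\ \lambda\in\Lambda_{\delta_n},\ |\lambda|\le K}\big\|\sqrt n(\Pi_{\mu_n+m+\lambda}P_n-P_n)-D_{m+\lambda}\big\|\to0.\tag{3.4}$$

**PROOF.** Pass to a subsequence on which the closures of the $M_n$ converge in Hausdorff distance to a set $M$.

If $a_n\to a$, then $\theta_{a_n}\to D_a$ in the sense of distributions, because $P_n\to P_0$ uniformly. Call $(a_n)$ *good* if $\|\theta_{a_n}\|_\infty$ is bounded and this convergence holds in $L^1_{\rm loc}$. It then also holds in $\|\cdot\|$. By (3.2), good sequences form a group. By (3.2) and (3.3),
$$(a_n)\text{ is good}\iff\text{each }c_i(a_{n,i})\text{ is bounded and }\theta_a\to D_a\text{ in }L^1_{\rm loc}.\tag{3.5}$$

We claim that if $(a_n)$ is good, then so is each $(a_{n,i}e_i)$. Write $\theta_{a_n}=\sum_iv_{n,i}$, where $v_{n,i}$ is a translate of $\theta_{a_{n,i}e_i}$ by a vector tending to zero. Each $v_{n,i}$ is uniformly bounded by (3.3), and is monotone in $x_j$ for every $j\ne i$. Hence $(v_{n,i})_n$ is equicontinuous in $L^1_{\rm loc}$ under translations in those directions. The identity
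$$v_{n,i}=\theta_{a_n}-\sum_{j\ne i}v_{n,j}$$
gives equicontinuity in direction $i$ as well. By the Kolmogorov–Riesz theorem the sequence is relatively compact. Its distributional limit is $D_{a_ie_i}$, which proves the claim.

Let $\Gamma_i$ be the group of those $t$ for which the constant sequence $te_i$ is good. If it has a nonzero element, then $c_i(t)$ is bounded in $n$ for every $t$. So $\Gamma_i$ is closed, by (3.2), and equals $\delta_i\mathbb Z$ for some $\delta_i\in[0,\infty]$. In case (B) the $\delta_i$ agree, since $\theta_{ga}=g_{\mu_n}\theta_a$ and $\mu_n/\sqrt n\to0$. By the claim and (3.5), the limit of every good sequence lies in $\Gamma_\delta$.

If $m_n\in M_n$ converges, the compactness hypothesis makes $((1-g)m_n)$ good. Therefore $M\subset\Lambda_\delta$. Choose rational $\delta_n\to\delta$, leaving entries $0$ and $\infty$ unchanged. This gives the first conclusion.

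For (3.4) it suffices to consider subsequences on which $m_n\in M_n$ and $\lambda_n\in\Lambda_{\delta_n}$ converge. The sequence $((1-g)\lambda_n)$ has its limit in $\Gamma_\delta$ and vanishes in the coordinates where $\delta_i=\infty$. It is good by (3.5), and hence so is $((1-g)(m_n+\lambda_n))$. Now average (3.1) over $g$. ∎

**THEOREM 3.2.** *Under the assumptions of Section 2 there are randomized estimators $\tilde m_n$ of the center, depending on $P_0$, $W$ and $(\eta_n)$, such that*
$$\limsup_n\ \sup_{P\in\mathcal P_n}n\,\mathbb E\|\Pi_{\tilde m_n}\mathbb F_n-P\|^2\le V+\rho .$$

**PROOF.** Fix $B>0$ and a small $\varepsilon>0$. All limits in $n$ are uniform over $\mathcal P_n$.

*Step 1: plausible centers.* Let $Q$ be the empirical measure of a pilot sample consisting of the first $\lceil\varepsilon n\rceil$ observations, and put $\xi=\sqrt n(Q-P)$. By (S1) there are a $G$-invariant compact set $\mathcal K\subset\mathcal C$ and numbers $\gamma_n\to0$ such that
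$$\Omega=\{\operatorname{dist}_\infty(\xi,\mathcal K)\le\gamma_n\}$$
has probability at least $1-\varepsilon$ for large $n$. Call $m\in E$ *plausible* if
$$\operatorname{dist}_\infty\big(\sqrt n(g_mQ-Q),\ \mathcal K-\mathcal K\big)\le3\gamma_n\quad\text{for all }g .$$
The set $\mathcal K$ is uniformly equicontinuous and $\mu/\sqrt n\to0$. So, if $\gamma_n$ decreases slowly enough, $\mu$ is plausible on $\Omega$.

By (3.1),
$$\theta_{(1-g)(m-\mu)}=\sqrt n(g_mQ-Q)-(g_m-1)\xi .$$
On $\Omega$ the right side is bounded for plausible $m$. Hence $|m-\mu|\le C_\varepsilon$ by (3.3). It follows that $g_m\xi$ is within $o(1)$ of $\mathcal K$. Thus, on $\Omega$, the sets $\{m-\mu:m\text{ plausible}\}$ satisfy the hypotheses of Lemma 3.1.

*Step 2: a lattice chosen from the pilot sample.* Let $K$ be a constant, fixed in Step 4. Select a plausible $m_0$. Then take the first rational $\delta$, in a fixed enumeration, such that

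- **(a)** every plausible center is within $\varepsilon$ of $m_0+\Lambda_\delta$;
- **(b)** $\|\sqrt n(\Pi_{m_0+\lambda}-\Pi_{m_0})Q-D_\lambda\|\le\varepsilon$ for all $\lambda\in\Lambda_\delta$ with $|\lambda|\le K$.

These choices can be made universally measurable. If they are impossible, set $\hat m=0$.

On $\Omega$, replacing $Q$ by $P$ in (b) changes the norm by $o(1)$. Therefore, for large $n$, the choices are possible everywhere on $\Omega$. Otherwise Lemma 3.1, applied to a sequence of failures, would give a contradiction. The same argument with $\lambda=0$ shows that, on $\Omega$,
$$\|\sqrt n(\Pi_{m_0}P-P)-D_{m_0-\mu}\|\to0.\tag{3.6}$$
By (a) there is $\lambda_0\in\Lambda_\delta$ with $|\mu-m_0-\lambda_0|\le\varepsilon$.

*Step 3: a nearly efficient unrestricted center.* Choose a smooth, compactly supported $\psi:\mathbb R^\ell\to E$ within $\varepsilon$ in $L^2(P_0)$ of the projection of $-\nabla f_0/f_0$ on $E$. By averaging we may assume $\psi(gx)=g\psi(x)$. Then
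$$\int\psi(x-\mu/\sqrt n)\,dP=0\quad\text{for all }P\in\mathcal P_n .$$

Using the observations outside the pilot sample, solve $\sum\psi(X_j-t)=0$ for $t$ in a small fixed ball of $E$. The normalized left side and its derivative converge uniformly in probability to their values under $P_0$, and the limiting derivative at $0$ is $-I+O(\varepsilon)$. So a unique root $\hat t$ exists with probability tending to one. By Taylor expansion and the central limit theorem, $\sqrt n\hat t-\mu$ is asymptotically centered normal with covariance $I^{-1}+O(\varepsilon)$.

Let $Y$ be $\sqrt n\hat t$ plus independent $N(0,\varepsilon\,\mathrm{Id}_E)$ noise. The noise turns weak convergence into convergence in total variation. Given a pilot sample in $\Omega$, the law of $Y-m_0$ is therefore within $O(\varepsilon)+o(1)$ of $N(\lambda_0,I^{-1})$ in total variation.

*Step 4: rounding.* For each rational $\delta$ fix a $\Lambda_\delta$-valued rule $d_\delta$ with maximum risk at most $\rho+\varepsilon$. Put
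$$\hat\lambda=d_\delta(Y-m_0),\qquad \hat m=m_0+\hat\lambda .$$
Given a pilot sample in $\Omega$,
$$\mathbb E\min\{J(\hat\lambda-\lambda_0),B^2\}\le\rho+O_B(\varepsilon)+o(1).$$
Since $|\lambda_0|\le C_\varepsilon+\varepsilon$, Markov's inequality in the normal problem lets us fix $K$ so that the conditional probability of $|\hat\lambda|>K$ is $O(\varepsilon)+o(1)$.

Put $\zeta=\sqrt n(\mathbb F_n-P)$. On $\Omega\cap\{|\hat\lambda|\le K\}$, condition (b), (3.6) and (S1) give
$$\sqrt n(\Pi_{\hat m}\mathbb F_n-P)=\Pi\zeta+D_{\hat\lambda-\lambda_0}+r,\qquad\|r\|\le O(\varepsilon)+o_p(1).$$
The first two terms are orthogonal, and $\mathbb E\|\Pi\zeta\|^2\to V$. Thus $L=\sqrt n\|\Pi_{\hat m}\mathbb F_n-P\|$ satisfies
$$\mathbb E\min(L,B)^2\le V+\rho+O_B(\varepsilon)+o(1).\tag{3.7}$$

*Step 5: removing the truncation.* Let $q(m)=\sqrt n\|\Pi_m\mathbb F_n-\mathbb F_n\|$. Take $\tilde m=\hat m$ if $q(\hat m)\le B/2$. Otherwise let $\tilde m$ minimize $q$ to within $1$. Since $q(\mu)\le2\|\zeta\|_\infty$,
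$$n\|\Pi_{\tilde m}\mathbb F_n-P\|^2\le\min(L,B)^2+(3\|\zeta\|_\infty+1)^2\,1\{\max(L,\|\zeta\|_\infty)>B/4\}.$$
For $\varepsilon$ small in terms of $B$ and $n$ large, the last event has probability $O(B^{-2})$, by (3.7) and (S1). By Cauchy–Schwarz the last term has mean $O(1/B)$. Let $\varepsilon\to0$ and then $B\to\infty$, and take a diagonal sequence. ∎

## 4. Risk Analysis of Symmetric Estimators

The least favorable distributions are laws of rounded observations. Fix $\delta$ with finite entries. Let $\phi=(\phi_1,\dots,\phi_k)$ consist of bounded $G$-invariant functions that are orthonormal and have mean zero under $P_0$. For $\beta\in\mathbb R^k$, let $P_\beta$ have density $f_0(1+\beta\cdot\phi/\sqrt n)$, and put
$$\Phi_\beta(s,x)=\int_{O_{s,x}}\beta\cdot\phi\,dP_0 .$$
The function $\Phi_\beta$ is invariant, and so is orthogonal to $D_a$ for $a\in E$.

For $\lambda\in\Lambda_\delta$, draw a vector from $\tau_\lambda P_\beta$. Whenever $\delta_i>0$, round its $i$th coordinate to the nearest multiple of $\delta_i/\sqrt n$. Call the resulting law $P_{\lambda,\beta}$. Rounding commutes almost everywhere with $G$ and with shifts in $\Gamma_\delta$. Hence $P_{\lambda,\beta}$ is symmetric with center $\lambda$. It is within $O(n^{-1/2})$ of $P_0$, and so lies in $\mathcal P_n$ for large $n$.

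Define the sawtooth $u(z)$ by
$$u_i(z)=\delta_i(\lfloor z_i/\delta_i\rfloor+\tfrac12)-z_i,$$
with $u_i=0$ if $\delta_i=0$. Uniformly outside a null set of $x$,
$$\sqrt n(P_{\lambda,\beta}-P_0)=D_{\lambda-u(\sqrt nx)}+\Phi_\beta+o(1).\tag{4.1}$$
For $m\in E$ put
$$b_m(z)=m+u(z)-\operatorname{avg}_g u\big(z-(1-g)m\big).$$
Let $\mathbb E_z$ denote the average over independent $z_i$, uniform on $[0,\delta_i]$. The coordinates of $b_m(z)$ are then independent, and $\mathbb E_zb_m=m$.

**LEMMA 4.1.** *For a symmetric probability measure $H$ with center $m$, let $\Phi_{\hat\beta}$ be the orthogonal projection of $\sqrt n(H-P_{0,0})$ on $\{\Phi_\beta:\beta\in\mathbb R^k\}$. For fixed $\lambda$, $\beta$ and $B$, uniformly in $H$,*
$$n\|H-P_{\lambda,\beta}\|^2\ge\min\big\{B,\ \mathbb E_zJ(b_m(z)-\lambda)+\|\Phi_{\hat\beta-\beta}\|^2\big\}-o(1).$$

**PROOF.** It suffices to treat sequences $H_n$ for which $h_n=\sqrt n(H_n-P_{\lambda,\beta})$ is bounded in $\|\cdot\|$, and we may pass to subsequences. As $w>0$, we have $H_n\to P_0$ weakly. So the centers satisfy $m_n/\sqrt n\to0$. The weights
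$$w_n(x)=\min_gw\big(gx+(1-g)m_n/\sqrt n\big)$$
satisfy $w_n\le w$ and $w_n\to w$ in $L^1$. In the corresponding seminorm $\|\cdot\|_n$, each $g_{m_n}$ is an isometry and $\Pi_{m_n}$ is an orthogonal projection.

Define $\theta_a$ from $P_{\lambda,\beta}$. By (4.1), when $a/\sqrt n\to0$,
$$\theta_a=D_{a+u(\sqrt nx)-u(\sqrt nx-a)}+o(1+|a|).\tag{4.2}$$
For $a_n=(1-g)(m_n-\lambda)$, the function $\theta_{a_n}=h_n-g_{m_n}h_n$ is bounded in $\|\cdot\|_n$. If $|a_n|\to\infty$, dividing (4.2) by $|a_n|$ would contradict the positive definiteness of $J$. Thus $m_n$ is bounded, and we may assume $m_n\to m$.

Average (4.2) over $g$ and use the periodicity of $u$. This gives
$$\Theta_n:=(1-\Pi_{m_n})h_n=D_{b_{m_n}(\sqrt nx)-\lambda}+o(1).$$
A bounded periodic function of $\sqrt nx$, integrated against an $L^1$ function, may be replaced in the limit by its mean. Also $b_{m_n}\to b_m$ boundedly and in measure on a period cell. Hence
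$$\|\Theta_n\|_n^2\to\mathbb E_zJ(b_m(z)-\lambda),\qquad\Theta_n\to D_{m-\lambda}\ \text{weakly}.$$

Let $\Psi_n$ be the $\|\cdot\|$-projection of $h_n$ on $\{\Phi_\beta\}$. It is uniformly bounded, and by (4.1) it equals $\Phi_{\hat\beta-\beta}+o(1)$. By Cauchy–Schwarz and $w_n\to w$, we have $\langle h_n,\Psi_n\rangle_n=\|\Psi_n\|^2+o(1)$. The weak limit above gives $\langle\Theta_n,\Psi_n\rangle_n\to0$. Therefore
$$\|\Pi_{m_n}h_n\|_n^2\ge2\langle h_n-\Theta_n,\Psi_n\rangle_n-\|\Psi_n\|_n^2=\|\Psi_n\|^2+o(1).$$
The lemma follows from $\|h_n\|^2\ge\|\Theta_n\|_n^2+\|\Pi_{m_n}h_n\|_n^2$. ∎

The next lemma shows that nothing is gained by placing the center between lattice points.

**LEMMA 4.2.** *For each $m\in E$ there is a random $\lambda^*\in\Lambda_\delta$ such that, for all $\lambda\in\Lambda_\delta$,*
$$\mathbb EJ(\lambda^*-\lambda)\le\mathbb E_zJ(b_m(z)-\lambda).$$

**PROOF.** In case (A), a coordinate that $G$ changes is changed by exactly half of its elements. For such a coordinate with $\delta_i>0$,
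$$b_{m,i}(z)=\tfrac12\delta_i\big(\lfloor z_i/\delta_i\rfloor-\lfloor(z_i-2m_i)/\delta_i\rfloor\big).$$
In all other coordinates $b_{m,i}=m_i$. So $b_m(z)\in\Lambda_\delta$, and we take $\lambda^*=b_m(z)$.

In case (B), let $t$ be the common entry of $\delta$. If $t=0$, take $\lambda^*=m$. Otherwise
$$b_{m,i}(z)=\frac t\ell\sum_j\big(\lfloor z_i/t\rfloor-\lfloor(z_i-m_i+m_j)/t\rfloor\big).$$
Let $\lambda^*$ be its value at $z_i=m_i+\omega$, with a single $\omega$ uniform on $[0,t]$. This is the projection on $E$ of $(t\lfloor(m_i+\omega)/t\rfloor)_i$, so it lies in $\Lambda_\delta$. Its coordinates have the same means $m_i$ and variances $\sigma_i^2$ as those of $b_m(z)$.

By invariance, the matrix of $J$ has a common diagonal entry $J_{11}$ and a common off-diagonal entry $J_{12}$. Moreover $J_{12}\ge0$, because the partial derivatives of a df are nonnegative. Since $\lambda^*-m\in E$,
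$$\mathbb EJ(\lambda^*-m)=(J_{11}-J_{12})\sum\sigma_i^2\le J_{11}\sum\sigma_i^2=\mathbb E_zJ(b_m(z)-m).$$
Add $J(m-\lambda)$ to both sides. ∎

**THEOREM 4.3.** *Let $G$ be of type (A) or (B), and let the assumptions of Section 2 hold. Then*
$$\lim_{n\to\infty}\ \inf_{\hat P\ \mathrm{symmetric}}\ \sup_{P\in\mathcal P_n}n\,\mathbb E\|\hat P-P\|^2=V+\rho .$$
*The limit is attained by Dalal's estimator at the center of Theorem 3.2. The lower bound also holds for the Bayes risk under suitable finitely supported priors on $\mathcal P_n$.*

*The normalized risk of Ferguson's estimator tends to $U$ uniformly on $\mathcal P_n$. Its limiting maximum risk is therefore smaller than that of every symmetric estimator if and only if $\rho>U-V$.*

**PROOF.** The upper bound is Theorem 3.2. The limit $U$ follows from the binomial variance formula.

For the lower bound, use (S2) to choose $\delta$ and a finitely supported prior on $\Lambda_\delta$ with Bayes risk close to $\rho$. We may assume that $\delta$ is finite. Indeed, replacing infinite entries by a large number adds only distant actions, each worse than the action $0$ throughout the support of the prior.

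Give $\beta$ an independent finitely supported prior. Choose it so that, for an observation from $N(\beta,\mathrm{Id})$ and loss $\|\Phi_{\hat\beta-\beta}\|^2$, the Bayes risk is close to the minimax risk $\sum_{j\le k}\|\Phi_{e_j}\|^2$.

A sample from $P_{\lambda,\beta}$ is a parameter-free function of a sample from $\tau_\lambda P_\beta$, so we may give the statistician the latter. That model is differentiable in quadratic mean at $P_0$. The scores for $\lambda$ are orthogonal to the invariant scores $\phi_j$. The limit experiment thus consists of independent observations from $N(\lambda,I^{-1})$ and $N(\beta,\mathrm{Id})$.

Apply Lemma 4.1 and (S3), and then let $B\to\infty$. The last step is valid by monotone convergence, since the untruncated loss is continuous and tends to infinity with $(m,\hat\beta)$. By independence and Lemma 4.2, the limiting Bayes risk is at least the sum of the two Bayes risks just chosen.

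Finally, let the $\phi_j$ run through a basis of bounded functions for the invariant mean-zero subspace of $L^2(P_0)$. Parseval's identity gives $\sum_j\|\Phi_{e_j}\|^2=V$. A diagonal choice of priors completes the proof. ∎

The lower bound does not depend on atoms. Convolving each $P_{\lambda,\beta}$ with a sufficiently concentrated spherical normal law preserves its symmetry and its membership in $\mathcal P_n$. It changes the law by $o(n^{-1/2})$ in $\|\cdot\|$ and adds no information.

The least favorable laws do vary with $n$. On the line they are rounded at a resolution of about $4.7/\sqrt{nI}$. There is thus no conflict with the value $V+T$ at a fixed smooth distribution.

**EXAMPLE 4.4.** Let $\ell=1$ and $W=P_0$, as in Example 4.5 of Hannum and Hollander (1981). Direct calculation gives
$$U=\tfrac16,\qquad V=\tfrac1{24},\qquad T=I^{-1}\int f_0^3 .$$
Ferguson's estimator beats every symmetric estimator in limiting maximum risk exactly when $\kappa T>1/8$. The bound $\kappa>1.32$ proves this for the first two rows of Table 4.1.

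**TABLE 4.1.** Limiting normalized risks when $\ell=1$ and $W=P_0$.

| $P_0$ | $T$ | Information bound $V+T$ | Best symmetric $V+\kappa T$ | Ferguson $U$ |
|---|---|---|---|---|
| Hyperbolic secant | $1/\pi^2$ | 0.143 | 0.177 | 0.167 |
| Logistic | $1/10$ | 0.142 | 0.175 | 0.167 |
| Normal | $1/(2\pi\sqrt3)$ | 0.134 | 0.164 | 0.167 |
| Double exponential | $1/12$ | 0.125 | 0.153 | 0.167 |

**EXAMPLE 4.5.** Let $\ell=1$, let $P_0$ be double exponential, and let $W=N(0,\sigma^2)$, as in their Example 4.6. As $\sigma\to0$, we have $U\to1/4$, $V\to0$ and $T\to f_0(0)^2/I=1/4$. Hence $(V+\rho)/U\to\kappa$. By Lemma 2.3 this ratio never exceeds $\kappa$ on the line, so $\kappa$ is its exact supremum.

**EXAMPLE 4.6.** In case (B), both $I$ and $J$ are scalar on $E$. Thus $\rho=\kappa_\ell T$, where $1<\kappa_\ell\le2$ depends only on $\ell$, and $\kappa_2=\kappa$. The lattice that determines $\kappa_\ell$ is hexagonal for $\ell=3$ and body-centered cubic for $\ell=4$. Groups outside (A) and (B), such as the Klein four group of permutations, are not covered, because we have proved Lemma 4.2 only for these two types.
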